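# The Four Levels of Approximate Testability for Semialgebraic Concept Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A test set for a target concept is a finite set of points that exposes every concept in the class whose error exceeds $\epsilon$. Romanik asked which testable classes have test sets of constant size, and which are two-sided testable. We answer both questions for all semialgebraic classes, in every dimension, under the uniform distribution. The number of test points that such a class needs is either bounded or polynomially related to one of $\log\log(1/\epsilon)$, $\log(1/\epsilon)$ and $1/\epsilon$. All four cases occur. An algorithm determines the case from a formula for the class, and it also decides two-sided testability. These results follow from a general theorem that determines, up to a polynomial, the piercing number of any semialgebraic family as a function of its parameters. The same theorem gives a decidable dichotomy for learning: a semialgebraic class needs either at most polylogarithmically many membership queries or a power of $1/\epsilon$.

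## 1 Introduction

A geometric object can be checked against its specification by probing it at finitely many points. Romanik [Rom97] formalized this as *approximate testing*. The probes must reject every object in a given class that differs from the target by more than $\epsilon$. The model extends teaching [GK95] to continuous domains, where exact identification is usually impossible.

Classes that look alike can behave very differently. Six points test an orthogonal rectangle for every $\epsilon$, whereas unions of one or two rectangles need $\Omega(1/\epsilon)$ points [Rom97]. The VC-dimension does not explain such differences [RS94]. Romanik therefore asked what distinguishes the $k$-testable classes, which have test sets of constant size, and what distinguishes the two-sided testable classes.

In this paper we settle these questions for *semialgebraic* classes, whose concepts are given by one formula in polynomial inequalities with finitely many real parameters. Balls, polytopes with a bounded number of facets, Boolean combinations of boundedly many of these, and ReLU classifiers of a fixed architecture are examples. We prove that the size of an optimal test set is

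$$O(1),\qquad (\log\log\tfrac1\epsilon)^{\Theta(1)},\qquad (\log\tfrac1\epsilon)^{\Theta(1)}\qquad\text{or}\qquad (\tfrac1\epsilon)^{\Theta(1)},$$

and that the case can be computed. For instance, a class that can be tested with $\epsilon^{-o(1)}$ points can be tested with polylogarithmically many.

A test set pierces a family of symmetric differences, and our main theorem is about piercing numbers in general. Earlier work gives conditions under which piercing numbers of tame families are finite or bounded. This includes the $(p,q)$-theorem of Matoušek [Mat04] and the o-minimal theorems of Peterzil and Pillay [PP07] and Andújar Guerrero [AG21]. Polylogarithmic upper bounds are known for particular covers, such as doubling coverings [CFY19]. To our knowledge, the possible growth rates had not been classified, nor had finiteness or boundedness been shown decidable.

Our results also bear on learning. For finite classes, Hegedűs [Heg95] showed that an extended form of teaching determines the number of membership queries up to a logarithmic factor, and Hanneke [Han07] carried this idea to active learning. Wang and Dughmi [WD26] show that teaching with synthesized queries does not capture the cost of learning in general. We show that for semialgebraic classes, extended testing does determine this cost, up to a polynomial in its size and $\log(1/\epsilon)$.

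The proof borrows several tools. Separated bases over a maximal valued field come from the model theory of valued fields [Bau82, HHM08]. Placing a configuration away from all ratios of coefficients is a device of Bukh and Matoušek [BM14], who build on work of Rosenthal, and the doubly exponential scale appears in their Ramsey theorem too. We also use the preparation theorem [LR97, DS02].

Section 2 gives definitions. Section 3 presents examples and states the hierarchy. Section 4 shows that every cover can be replaced by one of a standard shape, and Section 5 computes the size of the best such cover. Section 6 deduces the hierarchy, Section 7 treats learning, and Section 8 lists open problems.

## 2 Approximate Testing

Let $X\subseteq\mathbb R^d$ be a bounded semialgebraic set with nonempty interior. Let $P$ be the uniform distribution on $X$, or any distribution on $X$ whose density lies between two positive constants. Logarithms are to base 2.

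**Definition.** A concept class $Q=\{q_a\mid a\in A\}$ of subsets of $X$ is *semialgebraic* if $A$ and $\{(a,x)\mid x\in q_a\}$ are semialgebraic.

**Definition** [Rom97]. A finite set $T\subseteq X$ is a *test set* for $q\in Q$ and $\epsilon$ if every $r\in Q$ that agrees with $q$ on $T$ has $P(q\triangle r)\le\epsilon$. It is *two-sided* if, in addition, there is an $e>0$ such that every $r\in Q$ that disagrees with $q$ on $T$ has $P(q\triangle r)\ge e$.

Let $m(q,\epsilon)$ be the least size of a test set, and let $m_Q(\epsilon)=\sup_q m(q,\epsilon)$. The class is *$k$-testable* if $m_Q(\epsilon)\le k$ for all $\epsilon$. It is *two-sided testable* if all its concepts have two-sided test sets whose size is bounded in terms of $\epsilon$. Romanik also requires test sets to be computable, which will be automatic here.

**Definition.** For a function $F$ with values in $[-\infty,\infty]$, put $F^+=\max(2,F)$. We write $F\approx G$ if there is a constant $C$ such that $F^+\le (G^+)^C$ and $G^+\le (F^+)^C$ everywhere.

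This relation is preserved by maxima, minima, suprema and infima.

We use the basic theory of semialgebraic sets over real closed fields [Dri98]: quantifier elimination, cell decomposition, piecewise smoothness and monotonicity, and definable choice. A semialgebraic function of one real variable $t$ is eventually zero or asymptotic to $ct^\rho$ with $\rho$ rational. Semialgebraic families have finite VC-dimension. In algorithmic statements the input has real algebraic coefficients, so Tarski's decision procedure applies. All other statements allow arbitrary real coefficients.

## 3 Levels of Testability

### 3.1 Examples

The two rectangle classes in the introduction have $m_Q\approx1$ and $m_Q\approx1/\epsilon$. The following classes lie between them. In each, $P$ is uniform.

**Example 3.1** *Let $g$ be strictly increasing on $(0,\frac12]$, with $0<g(x)\le x/2$. Class $Q_g$ consists of the empty set and the intervals $[g(x),x]\subseteq[0,1]$ for $0<x\le\frac12$.*

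**Proposition 3.1** *Let $x_0=\frac12$ and $x_{i+1}=g(x_i)$, and let $n$ be least with $x_n\le\epsilon$. Then $m_{Q_g}(\epsilon)=\Theta(n)$ as $\epsilon\to0$.*

Proof: A nonempty target is identified by its two endpoints. For the empty target, the points $x_0,\dots,x_n$ meet every $[g(x),x]$ with $x>\epsilon$. Conversely, the concepts $[x_{2i+1},x_{2i}]$ with $2i+1<n$ are disjoint and longer than $\epsilon$. $\square$

The semialgebraic choices $g(x)=x/2$ and $g(x)=x^2$ give $\log(1/\epsilon)$ and $\log\log(1/\epsilon)$. The choices $x^{\log(2/x)}$ and $2^{-1/x}$ give $\log\log\log(1/\epsilon)$ and $\log^*(1/\epsilon)$. So our classification fails once exponentials are allowed.

The next example shows that fractional exponents occur.

**Example 3.2** *Class $Q_1$ consists of the empty set and the subsets*
$$([sx,x]\times[0,\tfrac12])\ \cup\ ([y/2,y]\times\{1\})$$
*of the unit square, where $0<s\le\frac12$, $0<x\le1$ and $s\le y\le1$.*

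**Proposition 3.2** $m_{Q_1}(\epsilon)=\Theta(\sqrt{\log(1/\epsilon)})$.

Proof: Four points on the bottom edge test a nonempty target. For the empty target, let $k=\lceil\sqrt{\log(1/\epsilon)}\rceil$ and let $i$ range from $0$ to $k$. The points $(2^{-i},1)$ meet all concepts with $s\ge2^{-k}$. The points $(2^{-ki},0)$ meet all concepts with $s<2^{-k}$ and $x>\epsilon$.

Conversely, take any $k\ge1$ points and put $s=4^{-k}$. They miss one of the $k+1$ disjoint segments with $y=4^{-i}$, and one of the $k+1$ disjoint rectangles with $x=(s/2)^i$, where $0\le i\le k$. Thus they miss a concept of probability at least $2^{-(2k+1)k-2}$. $\square$

### 3.2 Testing Hierarchy

We say that a function of $\epsilon$ has *level* 0, 1, 2 or 3 if, for small $\epsilon$, it is $\approx1$, $\approx\log\log(1/\epsilon)$, $\approx\log(1/\epsilon)$ or $\approx1/\epsilon$, respectively.

**Theorem 3.1** *Let $Q$ be a semialgebraic class.*

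1. *The function $m_Q$ has one of the four levels, and its level is computable.*
2. *It is decidable whether $Q$ is $k$-testable for some $k$, and the least such $k$ is computable.*
3. *Each function $m(q_a,\cdot)$ has one of the four levels. The parameters $a$ at each level form a computable semialgebraic set.*
4. *It is decidable whether $Q$ is two-sided testable. If it is, the worst-case size of an optimal two-sided test set also has a computable level.*

We prove this in Section 6.

## 4 Covers and Frames

**Definition.** A *covering problem* consists of two semialgebraic families $B_a$ and $S_{a,x}$ of subsets of a Euclidean space, indexed by real tuples $a$ and $x$. Its *covering number* $\tau(a)$ is the least size of a finite set $T$ with $B_a\subseteq\bigcup_{x\in T}S_{a,x}$. If there is no such set, $\tau(a)=\infty$.

Equivalently, $\tau(a)$ is the piercing number of the sets $\{x\mid b\in S_{a,x}\}$ for $b\in B_a$. None of these sets need be open, closed or bounded.

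By adding the coefficients of the defining formulas to $a$, we may assume that the formulas have integer coefficients. Fix a quantifier-free formula for $b\in S_{a,x}$, and let $D$ bound its degrees in $b$.

### 4.1 Frames

**Definition.** A *ruler* $(f,g,\alpha,\beta)$ consists of polynomials $f,g$ in $b$ of degree at most $D$ and numbers $2\le\alpha\le\beta$. Its *length* is $\log\log\beta-\log\log\alpha$. Its *reading* at $b$ is the point of $[\alpha,\beta]$ nearest to $|f(b)/g(b)|$, or $\beta$ if $g(b)=0$. A *frame* is a finite list of rulers.

A *box* of a frame is specified by choosing, for each ruler, signs in $\{-,0,+\}$ for $f$ and $g$ and an interval $[l,h]\subseteq[\alpha,\beta]$. It consists of the points with these signs and with readings in these intervals. Its *width* is the largest of the numbers $\log\log h-\log\log l$. A ruler of length zero just records two signs.

**Definition.** Given $a$, a set $Z$ is *good* if $Z\cap B_a\subseteq S_{a,x}$ for some $x$, and *bad* otherwise. The *cost* of a frame is the supremum of the lengths of its rulers and the reciprocal widths of its bad boxes. Let $\kappa_n(a)$ be the infimum of the costs of frames with $n$ rulers.

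Subsets of good sets are good, so $\kappa_{n+1}\le\kappa_n$.

**Lemma 4.1** *If $K>\kappa_n(a)$ is an integer, then $\tau(a)\le(9K^2)^n$.*

Proof: Take a frame of cost less than $K$, and cut each ruler into $K^2$ intervals of width less than $1/K$. Together with the choices of signs, this gives at most $(9K^2)^n$ boxes. They are good, and they cover the whole space. $\square$

The main step of the paper is the converse. However large an optimal cover is, a fixed number of rulers matches it up to a polynomial.

**Theorem 4.1** *For every covering problem one can compute an $n$ such that $\kappa_n(a)\le(\tau(a)^+)^n$ for all $a$. Hence $\tau\approx\kappa_n$.*

The proof occupies the rest of this section.

### 4.2 A Nonstandard Counterexample

Let $\Phi_n(a)$ be the inequality in the theorem. We show that for some $n$, the sentence $\forall a\,\Phi_n(a)$ is provable in Zermelo set theory with choice. This theory holds in $V_{\omega+\omega}$, so the sentence is then true, and enumerating proofs finds $n$. A reader interested only in the existence of $n$ may use a saturated elementary extension of the usual universe instead.

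Suppose that none of these sentences is provable. Since $\Phi_n(a)$ implies $\Phi_{n+1}(a)$, compactness gives a model with a tuple $a$ for which every $\Phi_n(a)$ fails. We take the model $\mathfrak c^+$-saturated, where $\mathfrak c=2^{\aleph_0}$. Its reals form a real closed field $R$.

We use the usual language of nonstandard analysis. *Internal* means definable in the model. The letter $n$, the constants in $O(\cdot)$, and the formulas defining semialgebraic sets are standard. We write $o(1)$ for an infinitesimal.

Since $\Phi_1(a)$ fails, $K=\tau(a)$ is an integer of the model. Fix a cover $T$ of size $K$. Let $\mathcal F$ be the internal set of the $O(K)$ polynomials in $b$ that define the sets $S_{a,x}$ for $x\in T$. We will use the following fact.

> A set on which every $f\in\mathcal F$ has constant sign is good.

If $K$ were standard, recording these signs would give a frame of cost zero. So $K$ is infinite.

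For $z\ne0$, let $v(z)$ be the class of $\log|z|$ modulo the finite elements of $R$. Up to sign, this is the natural valuation of $R$, whose residue field is $\mathbb R$. If $v(z)\ne0$, we call its archimedean class the *scale* of $z$ and of $v(z)$. Thus two positive infinite numbers have the same scale exactly when their double logarithms differ by a finite amount. We recall that a field extension of transcendence degree $j$ increases the rational rank of the value group by at most $j$.

**Lemma 4.2** *There is a real closed field $M\subseteq R$ of cardinality at most $\mathfrak c$, containing $a$ and $K$, with the following properties.*

(a) *Only finitely many scales occur in $M$. We call these* old *and all others* new.

(b) *For every $z>0$ in $R$ there is an $m>0$ in $M$ such that $z/m$ is $1+o(1)$ or has a new scale.*

(c) *Every finite-dimensional $M$-subspace of $R$ has a basis of positive elements whose values are distinct modulo $vM$.*

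Proof: The field $\mathbb Q(a,K)$ has finitely many scales, say $r$. By Zorn's lemma, let $M\subseteq R$ be maximal among its extensions with no further scales. Then $M$ is real closed.

By the embedding theorems of Hahn and Kaplansky [Kap42], $vM$ embeds in the lexicographically ordered group $\mathbb R^r$, and $M$ embeds, preserving order and values, in the Hahn series field $H$ with real coefficients and value group $vM$. Well-ordered subsets of $\mathbb R^r$ are countable, so $|H|\le\mathfrak c$. By saturation, $H$ embeds in $R$ over $M$. Maximality gives $M=H$. In particular, $M$ is maximally complete and has residue field $\mathbb R$.

If $v(z)\in vM$, the equality of residue fields gives $z/m=1+o(1)$ for some $m$. Otherwise $M(z)$ has an element of new scale, whose value is $\gamma+\rho v(z)$ with $\gamma\in vM$ and $0\ne\rho\in\mathbb Q$. Dividing by $\rho$ proves (b).

A finite-dimensional subspace of a valued extension of a maximally complete field has a *separated* basis [Bau82; HHM08, Chapter 12]. This means that $v(\sum m_ie_i)=\max v(m_ie_i)$ for all $m_i\in M$. If $v(e_i/e_j)\in vM$ for some $i\ne j$, then $e_i=me_j(1+o(1))$ for some $m\in M$, which contradicts separation. This proves (c). $\square$

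Choose $2=\omega_0<\omega_1<\dots<\omega_r$ in $M$ so that $\omega_1,\dots,\omega_r$ represent the old scales, and put $\omega_{r+1}=\infty$. We call the intervals $(\omega_i,\omega_{i+1})$ *gaps*. A gap is *short* if $\log\log\omega_{i+1}-\log\log\omega_i\le K^n$ for some $n$, and *long* otherwise. The last gap is long. Each new scale lies in one gap.

We also need a lemma that limits cancellation.

**Lemma 4.3** *Let $n_1,\dots,n_s$ be distinct rationals. Let $z_1,\dots,z_s:[1,2]\to R$ be semialgebraic, with $z_i(t)=t^{n_i}+o(1)$ for all $t$. Given an internal set of $O(K)$ vectors $\lambda\in R^s$, there is a $t$ at which they all satisfy*
$$\Big|\sum_i\lambda_iz_i(t)\Big|\ge K^{-2s}\max_i|\lambda_i|.$$

Proof: Suppose that a semialgebraic function is infinitesimal on an interval of noninfinitesimal length. Pass to a subinterval of noninfinitesimal length on which it has a continuous monotone derivative. By the mean value theorem, the derivative is infinitesimal somewhere in each outer third, and hence throughout the middle third. Repeating this argument, we find an interval $I$ of noninfinitesimal length on which the first $s$ derivatives of every $z_i(t)-t^{n_i}$ are infinitesimal.

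Normalize $\max|\lambda_i|=1$ and put $g=\sum\lambda_iz_i$. The Wronskian of the functions $t^{n_i}$ is a nonzero rational multiple of a power of $t$. So at each point of $I$, some $g^{(k)}$ with $k<s$ is not infinitesimal. Since $g^{(k+1)}$ is finite, this persists on any subinterval of length $K^{-2}$ containing the point. Taking a $k$th finite difference shows that $|g|>K^{-2s}$ somewhere on that subinterval.

Therefore $\{t\in I\mid |g(t)|<K^{-2s}\}$ consists of $O(1)$ intervals of length at most $K^{-2}$, uniformly in $\lambda$. Over all the given vectors, these intervals have total length $O(1/K)$ and cannot cover $I$. $\square$

### 4.3 Moving a Bad Box

**Lemma 4.4** *For every $b\in B_a$ there are an $n$ and a frame of standard size, with data in $M$ and lengths at most $K^n$, such that every box of width at most $K^{-n}$ containing $b$ is good.*

Proof: Suppose that the lemma fails at $b$. We will find a very narrow bad set around $b$. We then move it, by a field embedding over $M$, to a place where no polynomial of $\mathcal F$ changes sign. The embedding preserves badness, so this is a contradiction.

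*Step 1: A narrow bad set.* Consider the polynomials over $M$ of degree at most $D$. By Lemma 4.2(c), they have a basis $E_1,E_2,\dots$ such that the numbers $e_i=E_i(b)$ for $i\le s$ are positive with distinct values modulo $vM$, while $E_i(b)=0$ for $i>s$. Let $W$ be the set where $E_i>0$ for $i\le s$ and $E_i=0$ for $i>s$.

By Lemma 4.2(b), each two-element subset of $\{1,\dots,s\}$ can be ordered as $\pi=(i,j)$ and given a positive $m_\pi\in M$ so that
$$y_\pi=\frac{E_i}{m_\pi E_j}$$
takes at $b$ an infinite value of new scale. Let $(\alpha_\pi,\beta_\pi)$ be the gap containing $y_\pi(b)$. We call $\pi$ short or long according to this gap. Define
$$Z(l,h)=\{b'\in W\mid l_\pi\le y_\pi(b')\le h_\pi\text{ for all }\pi\}.$$
For pairs in the last gap, $h_\pi$ is fixed at $\infty$ throughout the proof.

For each $n$, form a frame with the ruler $(E_i,m_\pi E_j,\alpha_\pi,\beta_\pi)$ for every short pair. Add rulers of length zero that record the signs of all $E_i$. For long pairs, record also the signs of the numerators of $y_\pi-\alpha_\pi^n$ and, if $\beta_\pi\ne\infty$, of $y_\pi-\beta_\pi^{1/n}$.

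For large $n$ the lengths are at most $K^n$, so this frame has a bad box of width at most $K^{-n}$ containing $b$. Its intervals for short pairs avoid $\alpha_\pi$ and $\beta_\pi$, because $y_\pi(b)$ has a new scale. Hence the box lies in a bad set $Z(l,h)$ satisfying
$$\begin{aligned}
&l_\pi\ge2,\quad \log\log h_\pi-\log\log l_\pi\le K^{-n}&&\text{for short }\pi,\\
&l_\pi\ge\alpha_\pi^n,\quad h_\pi\le\beta_\pi^{1/n}&&\text{for long }\pi.
\end{aligned}$$
By saturation, a single bad set $Z(l,h)$ containing $b$ satisfies these conditions for all $n$. Fix it. Its endpoints $l_\pi$ and $h_\pi\ne\infty$ have new scales in the gap of $\pi$.

Put $\eta=K^{-2s-1}$. Call a short pair *tight* if $h_\pi/l_\pi\le1+\eta$, and *loose* otherwise. A loose pair has $\eta\le\log(h_\pi/l_\pi)\le K^{-n}\log l_\pi$ for all $n$. Therefore
$$1+\log(h_\pi/l_\pi)\le K^{-n}\log l_\pi\qquad\text{for all }n\text{ and all loose }\pi.\tag{1}$$

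*Step 2: The embeddings.* Let $N\subseteq R$ be the real closure of $M(b,l,h)$. The space $vN/vM$ has finite dimension over $\mathbb Q$, so $N$ has finitely many scales. For each scale $\mu$, consider the elements of $vN$ of scale at most $\mu$ modulo those of smaller scale, with zero included in both.

If $\mu$ is old, this quotient is spanned by elements of $vM$. Indeed, suppose $v(z)$ has scale $\mu$ and take $m$ from Lemma 4.2(b). Then $v(z/m)$ is zero or has a new scale. That scale is below $\mu$, since otherwise $v(m)$ would share it.

For each new $\mu$, choose positive infinite elements of $N$ whose values form a basis of the quotient. List all the chosen elements as $c=(c_1,\dots,c_u)$. Their values form a basis of $vN$ modulo $vM$. So every positive $z\in N$ can be written
$$z=m\,c^{p}(1+o(1)),\qquad m\in M,\quad p=p(z)\in\mathbb Q^u.$$

We split $\log(mc^p)$ into *parts*. One part is $\log m$. For each new scale, the sum of $p_k\log c_k$ over the $c_k$ of that scale is another part. A nonzero part of the second kind has the same order of magnitude as these $\log c_k$. Hence, if $v(z)\ne0$, one *leading part* is infinitely larger in absolute value than all the others.

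On $W$, every $f\in\mathcal F$ has the form $\sum_{i\le s}\lambda_iE_i$ with $\lambda_i\in R$. If $\pi=(i,j)$ and $\lambda_i\lambda_j\ne0$, call $\zeta=|\lambda_j/(m_\pi\lambda_i)|$ a *threshold*. It satisfies
$$\left|\frac{\lambda_iE_i}{\lambda_jE_j}\right|=\frac{y_\pi}{\zeta}.\tag{2}$$
The thresholds form an internal set of size $O(K)$.

For each long gap $(\alpha,\beta)$, choose an interval $J$ of length $K$ inside $(\log\log\alpha,\log\log\beta)$. We require it to be at distance at least $K$ from both ends, and from $\log\log\zeta$ for every threshold $\zeta\ge2$. There is room because the gap is long. In the last gap we take $J$ above all these numbers $\log\log\zeta$.

For $c_k$ in a long gap, put $c_k'=c_k^{\rho}$, where $\rho>0$ depends only on the scale of $c_k$. Choose these exponents so that every $\log\log c_k'$ lies in the middle half of the corresponding $J$, and so that distinct scales remain distinct and in the same order. This is possible because $K$ is infinite. For $c_k$ in a short gap, put $c_k'=c_k^\theta$, with a common $\theta\in[1,2]$ to be chosen in Step 3. For $z$ as above, write $z'=m(c')^p$. We also put $\infty'=\infty$.

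The vectors $p(e_i)$ are distinct. Choose $w\in\mathbb Z^u$ so that the rationals $n_i=w\cdot p(e_i)$ are distinct. For $t\in[1,2]$, consider the substitution $c_k\mapsto c_k't^{w_k}$. Up to finite errors, it multiplies each part by a positive number, and it preserves the order of magnitude of the parts relative to one another. So a monomial $mc^p$ with $p\ne0$ stays infinite if it was infinite, and stays infinitesimal otherwise.

Consequently every nonzero polynomial over $M$ in $c$ keeps its dominant term, and hence its sign. By quantifier elimination and saturation, the substitution extends to an elementary embedding of ordered fields $\sigma_t:N\to R$ that fixes $M$. Embeddings preserve infinitesimals, so
$$\sigma_t(z)=z'\,t^{w\cdot p(z)}(1+o(1)).\tag{3}$$

*Step 3: Choosing $\theta$.* We claim that $\theta$ can be chosen so that, for every pair $\pi$ that is not tight,
$$[\,\eta l_\pi'/K,\ Kh_\pi'/\eta\,]\quad\text{contains no threshold.}\tag{4}$$

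For a long pair, $\log\log l_\pi'$ lies in $J$, and so does $\log\log h_\pi'$ unless $h_\pi=\infty$. Since $\log l_\pi'\ge2^K$, the factors $(K/\eta)^{\pm1}$ change these double logarithms only infinitesimally. Thus (4) follows from the choice of $J$.

For a loose pair, the leading part of $l_\pi$ belongs to a short gap. Hence
$$\log l_\pi'=\theta U+U_0,\qquad U=(1+o(1))\log l_\pi,$$
where $U$ and $U_0$ do not depend on $\theta$. We next bound $|\log(h_\pi'/l_\pi')|$.

- If the leading part of $h_\pi/l_\pi$ belongs to a long gap, that gap lies below $l_\pi$. The position of $J$ gives the bound $2^{-K}\log l_\pi$.
- Otherwise $h_\pi/l_\pi$ is finite, or its leading part is multiplied by $1$ or $\theta$. This gives the bound $O(1+\log(h_\pi/l_\pi))$.

By (1), both bounds, and also $\log(K/\eta)$, are less than $K^{-3}U$. So a threshold $\zeta$ can violate (4) only if $|\theta U+U_0-\log\zeta|\le K^{-2}U$. This excludes $O(K)$ intervals of values of $\theta$, each of length $2K^{-2}$. We fix $\theta\in[1,2]$ outside them.

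*Step 4: Choosing $t$.* For each $t\in[1,2]$ and each standard rational $\xi>0$, there is a tuple $(\tilde b,\tilde l,\tilde h)$ with the following properties.

(i) The set $Z(\tilde l,\tilde h)$ is bad and contains $\tilde b$, and $\tilde h_\pi/\tilde l_\pi\le1+\eta$ for tight $\pi$.

(ii) $\tilde l_\pi\ge l_\pi'/K$ and $\tilde h_\pi\le Kh_\pi'$ for all $\pi$.

(iii) $|E_i(\tilde b)/e_i'-t^{n_i}|\le\xi$ for $i\le s$.

Indeed, take $\sigma_t(b,l,h)$. Property (i) is a first-order statement over $M$ in the language of ordered fields, and (ii) and (iii) follow from (3).

The set of $\xi>0$ for which such tuples exist for all $t$ is semialgebraic. It contains all positive standard rationals, so it contains an infinitesimal. For this $\xi$, definable choice makes the tuple a semialgebraic function of $t$. Apply Lemma 4.3 with $z_i=E_i(\tilde b)/e_i'$. We obtain a $t$ such that
$$|f(\tilde b)|\ge K^{-2s}\max_i|\lambda_ie_i'|\qquad\text{for all }f\in\mathcal F.\tag{5}$$

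*Step 5: The contradiction.* Let $Z=Z(\tilde l,\tilde h)$. We show that every $f\in\mathcal F$ has constant sign on $Z$. This is clear if all its coefficients $\lambda_i$ vanish. Otherwise choose $i$ maximizing $|\lambda_iE_i(\tilde b)|$, and write
$$\frac f{\lambda_iE_i}=1+\sum_{j\ne i}\phi_j,\qquad\phi_j=\frac{\lambda_jE_j}{\lambda_iE_i}.$$
Each $\phi_j$ has constant sign on $W$, and $|\phi_j(\tilde b)|\le1$.

Suppose $\lambda_j\ne0$. If the pair formed by $i$ and $j$ is tight, then (2) and (i) show that $\phi_j$ stays within $\eta$ of $\phi_j(\tilde b)$ on $Z$. If it is not tight, then (2), (4) and (ii) show that either $|\phi_j|<\eta$ throughout $Z$ or $|\phi_j|>1/\eta$ throughout $Z$. The second alternative fails at $\tilde b$.

So on $Z$, the function $f/(\lambda_iE_i)$ stays within $s\eta=sK^{-2s-1}$ of its value at $\tilde b$. By (5) and (iii), that value has magnitude $\Omega(K^{-2s})$. Hence $f$ has constant sign on $Z$. It follows that $Z$ is good, contrary to (i). $\square$

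Proof of Theorem 4.1: There are at most $\mathfrak c$ pairs consisting of a frame over $M$ and a number $n$. For each pair, the points $b$ at which the conclusion of Lemma 4.4 holds form an internal set. These sets cover $B_a$, so by saturation finitely many of them do.

Concatenate the corresponding frames. Let $n$ exceed both their exponents and their total number of rulers. A box of the combined frame that has width at most $K^{-n}$ and meets $B_a$ lies in a good box of one of the original frames. A box that misses $B_a$ is good as well. Hence $\kappa_n(a)\le K^n$, contrary to the choice of $a$. Finally, Lemma 4.1 gives $\tau\approx\kappa_n$. $\square$

## 5 Rate Functions

Theorem 4.1 replaces an optimization over sets of unbounded size by one over a fixed number of real variables. In this section we carry out that optimization.

**Definition.** A *basic function* on a semialgebraic set is the constant $\infty$ or one of
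$$f,\qquad\frac{\log f}{\log g},\qquad\log\frac{\log f}{\log g},$$
where $f$ and $g$ are semialgebraic with values in $[2,\infty)$. A *rate function* is a function that, on each piece of a finite semialgebraic partition, is built from finitely many basic functions by $\max$ and $\min$.

We use the semialgebraic case of the preparation theorem.

**Theorem 5.1** [DS02] *Let $f_1,\dots,f_k$ be semialgebraic functions of $(a,w)$, where $w$ is a single variable. Their domain has a finite semialgebraic partition such that, on each piece,*
$$f_i(a,w)=g_i(a)\,|w-\theta(a)|^{\rho_i}\,u_i(a,w).$$
*Here $\theta$ and the $g_i$ are semialgebraic, $w\ne\theta(a)$, the $\rho_i$ are rational, and $\frac12\le u_i\le2$.*

Such data can be found by enumerating candidates with algebraic coefficients and checking them with Tarski's procedure.

**Lemma 5.1** *Let $F(a,w)$ be a rate function on a semialgebraic set. On the projection of that set, $\sup_wF$ and $\inf_wF$ are each $\approx$ a computable rate function of $a$.*

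Proof: By induction, we may assume that $w$ is a single variable. We may also treat the pieces of a semialgebraic partition separately. Multiplying $\log f$ by a factor between two positive constants does not change the $\approx$-class of any basic function involving $f$.

Apply Theorem 5.1 to the semialgebraic functions occurring in $F$, and put $z=\log|w-\theta(a)|$. We may replace each $\log f_i$ by
$$L_i=1+\log g_i(a)+\rho_iz,$$
because $1\le\log f_i\le L_i\le3\log f_i$. If all $\rho_i$ vanish, we are done. For $\rho_i\ne0$ we have $L_i=|\rho_i||z-z_i(a)|$, where $z_i$ is the logarithm of a semialgebraic function.

Partition the domain according to which $z_i$ is nearest to $z$. Say it is $z_1$, and put $s=L_1\ge1$. Each $|z-z_i|$ is within a factor 2 of $\max(|z-z_1|,|z_1-z_i|)$. Partition again according to which term is larger. Now each $L_i$ can be replaced either by $s$ or by the logarithm of a semialgebraic function of $a$ with values at least 2.

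Apart from basic functions of $a$ alone, $F$ is now built from the functions
$$2^s,\quad s/U,\quad\log(s/U)\qquad\text{and}\qquad V/s,\quad\log(V/s),$$
where $U,V\ge1$ are logarithms of semialgebraic functions of $a$. The first three increase with $s$, and the last two decrease.

Since $2^s$ is semialgebraic, cell decomposition reduces us to two cases. Either $s$ is determined by $a$, and we are done, or $s$ ranges over an interval $(s_1(a),s_2(a))$. Here $s_1\ge1$, and the endpoints are logarithms of semialgebraic functions, except that $s_2$ may be $\infty$.

An increasing function $I$ and a decreasing function $G$ from our list cross exactly once on $(0,\infty)$. Let $\chi(I,G)$ be their common value there. It satisfies the equation in the following table.

| | $G=V/s$ | $G=\log(V/s)$ |
|---|---|---|
| $I=2^s$ | $\chi\log\chi=V$ | $2^\chi\log\chi=V$ |
| $I=s/U$ | $\chi^2=V/U$ | $\chi2^\chi=V/U$ |
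| $I=\log(s/U)$ | $\chi2^\chi=V/U$ | $2\chi=\log(V/U)$ |

So $\chi$ is $\approx$ one of $V$, $\log V$, $V/U$ and $\log(V/U)$, each of which is basic.

Write $F$ as a maximum of minima to compute the supremum, and as a minimum of maxima to compute the infimum. Terms that do not depend on $s$ can be taken outside. Finitely many half-lines have a common point if every two of them do. Applying this to the superlevel and sublevel sets gives
$$\sup_s\min_{i,j}(I_i,G_j)=\min_{i,j}\big(I_i(s_2),\,G_j(s_1),\,\chi(I_i,G_j)\big),$$
$$\inf_s\max_{i,j}(I_i,G_j)=\max_{i,j}\big(I_i(s_1),\,G_j(s_2),\,\chi(I_i,G_j)\big).$$
Absent terms are omitted, and values at $s_2=\infty$ are limits. Both right-hand sides are $\approx$ rate functions, and every step is effective. $\square$

We can now prove the main theorem.

**Theorem 5.2** *For every covering problem one can compute a rate function $F$ with $\tau\approx F$. In particular, $\{a\mid\tau(a)<\infty\}$ is a computable semialgebraic set.*

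Proof: By Theorem 4.1 it suffices to treat $\kappa_n$. The triples consisting of $a$, a frame with $n$ rulers and a bad box form a semialgebraic set. The length of a ruler is a basic function. For $2\le l<h$,
$$\frac1{\log\log h-\log\log l}\approx\frac{\log l}{\log(h/l)}.$$
The right-hand side is basic when $h\ge2l$. When $h<2l$ it is $\approx\max(\log l,\,2l/(h-l))$. When $h=l$ the left-hand side is $\infty$. Thus the reciprocal width of a box is $\approx$ a rate function. Apply Lemma 5.1 to the supremum over bad boxes, where there are any, and then to the infimum over frames. $\square$

**Corollary 5.1** *For large $t$, a rate function of one variable $t$ is $\approx1$, $\log\log t$, $\log t$, $t$ or $\infty$, and the case is computable.*

Proof: A semialgebraic function with values at least 2 is eventually bounded or $t^{\Theta(1)}$, and we can decide which. This gives the claim for basic functions. The five cases are linearly ordered, so they are closed under $\max$ and $\min$. $\square$

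## 6 Testability of Semialgebraic Classes

The error $P(q\triangle r)$ need not be a semialgebraic function of the parameters, so we replace it by a geometric condition.

**Definition.** Concepts $q$ and $r$ are *$t$-far* if $q\triangle r$ contains a closed axis-parallel cube of side $1/t$.

**Lemma 6.1** *For a semialgebraic class there is a constant $C$ with the following properties. If $P(q\triangle r)>\epsilon$, then $q$ and $r$ are $(C/\epsilon)$-far. If $q$ and $r$ are $t$-far, then $P(q\triangle r)>1/(Ct^d)$.*

Proof: The second claim is clear. For the first, let $Z_0=q\triangle r$. Let $Z_i$ be the set of points $x$ such that the segment of length $1/t$ starting at $x$ in the $i$th coordinate direction lies in $Z_{i-1}$. These sets belong to fixed semialgebraic families, so each line meets them in $O(1)$ intervals. Since $X$ is bounded, Fubini's theorem shows that each step removes volume $O(1/t)$. Hence $Z_d$ is nonempty for $t=C/\epsilon$ with $C$ large. Any point of $Z_d$ is a corner of the required cube. $\square$

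Proof of Theorem 3.1: Consider the covering problem with parameters $(a,t)$ given by
$$B_{a,t}=\{b\in A\mid q_a\text{ and }q_b\text{ are }t\text{-far}\},\qquad S_{a,t,x}=\{b\in A\mid x\in q_a\triangle q_b\}.$$
A grid of spacing $1/t$ shows that $\tau(a,t)=O(t^d)$ for $t\ge1$. Lemma 6.1 gives
$$m(q_a,\epsilon)\le\tau(a,C/\epsilon),\qquad\tau(a,t)\le m(q_a,1/(Ct^d)).\tag{6}$$
For algebraic $a$, Tarski's procedure finds a cover of size $\tau(a,C/\epsilon)$. So the test sets obtained here are computable.

By Theorem 5.2 and Lemma 5.1, $\sup_a\tau(a,t)$ is $\approx$ a computable rate function of $t$. Corollary 5.1 and (6) prove part 1.

The class is $k$-testable for some $k$ exactly when its level is 0. By (6), it is $k$-testable for a given $k$ exactly when $\tau(a,t)\le k$ for all $a$ and $t$. This is a first-order sentence, so we can try $k=0,1,2,\dots$ in turn. This proves part 2.

For part 3, take a rate function $F\approx\tau$. The level of $F(a,\cdot)$ depends only on which piece eventually contains $(a,t)$, and on which of finitely many semialgebraic functions stay bounded as $t\to\infty$. These are first-order conditions on $a$.

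For part 4, call $x$ *firm* for $q$ if there is a $t$ such that every $r\in Q$ with $x\in q\triangle r$ is $t$-far from $q$. This is a semialgebraic condition. By Lemma 6.1, a test set is two-sided exactly when all its points are firm. Make $S_{a,t,x}$ empty when $x$ is not firm for $q_a$, and repeat the proof of part 1. All five cases of Corollary 5.1 must now be allowed, and $Q$ is two-sided testable unless the case is $\infty$. $\square$

Taking $B_a=\{b\in A\mid q_b\ne q_a\}$ treats exact teaching in the same way. The concepts that have finite teaching sets form a computable semialgebraic set of parameters, and it is decidable whether the teaching dimension of the class is finite.

## 7 Testability vs. Learnability by Membership Queries

**Definition.** A *learner* deterministically and adaptively asks for the labels of points of $X$ under an unknown concept of $Q$. It may stop once every two concepts consistent with the answers have $P(q\triangle r)\le\epsilon$. Let $MQ(\epsilon)$ be the least worst-case number of queries.

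**Definition.** The *extended test size* $XT(\epsilon)$ is the least $k$ with the following property. For every labeling of $X$, whether or not it is a concept, there is a set of at most $k$ points such that every two concepts agreeing with the labeling on it have $P(q\triangle r)\le\epsilon$.

This is the approximate form of the extended teaching dimension [Heg95]. Running a learner on an arbitrary labeling gives $XT\le MQ$, and querying a grid gives an upper bound. Thus
$$m_Q(\epsilon)\le XT(\epsilon)\le MQ(\epsilon)=O(\epsilon^{-d}).$$

**Theorem 7.1** *For a semialgebraic class, exactly one of the following holds as $\epsilon\to0$, and it is decidable which.*

1. $MQ(\epsilon)\le(\log\frac1\epsilon)^{O(1)}$.
2. $MQ(\epsilon)\approx XT(\epsilon)\approx1/\epsilon$.

Proof: We use the halving strategy of [Heg95]. The difficulty is to confine all its queries to one set of polynomial size. We do this by applying Theorem 5.2 twice.

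The dual of $Q$ has finite VC-dimension. By the uniform convergence theorem [VC71], there is therefore a computable odd $j$ with the following property. Every nonempty finite list of concepts contains a *committee* of $j$ members, with repetition allowed, such that at every point the fractions of positive labels in the list and in the committee differ by at most $\frac14$.

Let $D$ bound the degrees in a quantifier-free formula for $Q$. Let $\nu$ be the number of monomials of degree at most $D$ in the coordinates of $A^j$. A *cell* is a nonempty subset of $A^j$ defined by at most $\nu$ sign conditions on polynomials of degree at most $D$. The cells form a semialgebraic family.

For every finite $Y\subseteq X$, the space $A^j$ is covered by finitely many cells on each of which the members' labels on $Y$ are constant. To see this, regard the monomials as coordinates in $\mathbb R^\nu$. The labels on $Y$ are determined by an arrangement of hyperplanes through the origin. Subdivide its faces into relatively open simplicial cones. Each such cone is defined by $\nu$ linear sign conditions.

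For a cell $U$, say that $x$ *eliminates* a pair of concepts if all committees in $U$ have the same majority label at $x$, and at least one of the two concepts has the other label. Let $\tau(U,t)$ be the least number of points that together eliminate all $t$-far pairs. By Theorem 5.2, $\tau\approx F$ for a rate function $F$.

Obtain $F^\circ$ from $F$ by replacing all basic functions of the two logarithmic kinds by 2. Let $\Delta(U,t)$ be the maximum of 2 and the semialgebraic functions that occur in $F$ at $(U,t)$. Then $F^\circ$ and $\Delta$ are semialgebraic, where $F^\circ$ may take the value $\infty$, and
$$F^\circ\le F^+\le\max(F^\circ,\log\Delta).\tag{7}$$

Let $H(t,K,Z)$ be the least number of cells with $F^\circ\le K$ and $\Delta\le Z$ that cover $A^j$. This is again a covering number. By Theorem 5.2,
$$K_0(t)=\inf\{K\mid H(t,K,Z)<\infty\text{ for some }Z\}$$
is a computable semialgebraic function.

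We first show that $K_0$ gives a lower bound on $XT$. Put $\epsilon=1/(Ct^d)$. Each labeling has a set of at most $XT(\epsilon)$ points as in the definition. The same set serves every labeling that agrees with it there. By compactness of $\{0,1\}^X$, finitely many such sets serve all labelings. Let $Y$ be their union, and cover $A^j$ by finitely many cells as above. Each of these cells has $\tau(U,t)\le XT(\epsilon)$. By (7),
$$K_0(t)\le\big(XT(1/(Ct^d))^+\big)^{O(1)}.$$
If $K_0$ is unbounded as $t\to\infty$, it grows like a power of $t$, and case 2 follows.

Suppose instead that $K_0(t)<K$ for all large $t$. Definable choice gives a semialgebraic $Z(t)$ with $H(t,K,Z(t))<\infty$. Then $Z(t)\le t^{O(1)}$. By Theorem 5.2 and Corollary 5.1, also $H(t,K,Z(t))\le t^{O(1)}$. By (7), each cell of such a cover has an eliminating set of size $(\log t)^{O(1)}$. The union $Y$ of these sets has size $t^{O(1)}$. Since $Q$ has finite VC-dimension, it induces only $t^{O(1)}$ labelings of $Y$.

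The learner keeps a list with one concept for each labeling of $Y$ that is still possible. In each round it chooses a committee for the list, finds a cell of the cover containing that committee, and queries the eliminating set of the cell. If all answers agree with the majority of the committee, then no $t$-far pair is consistent with them, and the learner stops. Otherwise at least a quarter of the list is discarded. So there are $O(\log t)$ rounds. Taking $t=C/\epsilon$ gives case 1.

Finally, boundedness of $K_0$ at infinity is decidable. $\square$

**Corollary 7.1** *If a semialgebraic class has infinitely many concepts modulo null sets, then for small $\epsilon$,*
$$MQ(\epsilon)\approx\max\big(XT(\epsilon),\log\tfrac1\epsilon\big),$$
*and $MQ$ has level 2 or 3. Otherwise $MQ$ is bounded.*

Proof: If there are finitely many concepts modulo null sets, one fixed grid suffices for all $\epsilon$. Otherwise, by Theorem 7.1, we need only show that $MQ(\epsilon)=\Omega(\log(1/\epsilon))$.

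Equality modulo null sets is a semialgebraic relation by Lemma 6.1. So definable choice gives a semialgebraic curve of pairwise inequivalent concepts, indexed by a real variable $u$. For $u<u'$, let $\delta(u,u')>0$ be the supremum of the sides of cubes in the symmetric difference.

The discontinuities of $\delta$ have dimension at most one, so their closure meets the diagonal in finitely many points. We can therefore restrict $u$ and $u'$ to a compact interval on which $\delta$ is continuous for $u<u'$. Then $\min\{\delta(u,u')\mid u'-u\ge\eta\}$ is positive and semialgebraic in $\eta$, so it is at least a fixed power of $\eta$ for small $\eta$. This gives $\epsilon^{-\Omega(1)}$ concepts at pairwise distance greater than $\epsilon$. They must all produce different sequences of answers. $\square$

Thus the doubly logarithmic level occurs for testing but never for learning.

## 8 Conclusion and Open Problems

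We have shown that semialgebraic concept classes have exactly four levels of approximate testability, and that the level, $k$-testability and two-sided testability are decidable. The underlying reason is that every finite semialgebraic cover is matched, up to a polynomial, by a grid on a fixed number of rulers. The same fact gives a dichotomy for learning with membership queries.

Several questions remain. We have not determined the exponent within a level, and we do not know whether it always exists or is rational. Our decision procedure finds the number of rulers by enumerating proofs, so an explicit bound on that number is the first step toward a bound on its running time. Example 3.1 shows that further levels appear when exponentials are allowed, and it would be interesting to classify them. Finally, Romanik's problem of characterizing testability for arbitrary classes of infinite VC-dimension lies outside our methods.
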